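# Convexifying Distributionally Robust Control Barrier Synthesis for Polynomial Systems at a Degree Cost Nearly Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safety and reach-avoid control of discrete-time polynomial systems whose disturbance law is chosen at every step from a Wasserstein ball with a finitely supported center. Inputs lie in a polytope, the disturbance and initial sets are compact and semialgebraic, and the safe and target sets are bounded and open. The joint search for a barrier certificate and its controller is nonconvex. We replace it by one semidefinite program, whose feasible points yield policies with certified failure probabilities.

Our main result compares the two problems over a horizon $T$. If the nonconvex sum-of-squares problem has a solution of degree $d$ with barrier values certified to lie in $[0,H]$, then the convex program matches its bound up to $\varepsilon$ in degree $O(TH^2\varepsilon^{-3}\log^2(2TH/\varepsilon))$. The constant depends only on $d$ and the input polytope, and not on the dimension of the state or disturbance. The dependence on $T$ is optimal up to logarithms. This holds unconditionally for our program and, under the Gap Exponential Time Hypothesis, for any sound method with running time $n^{O(\text{degree})}$ in state dimension $n$. Finally, as its two size parameters grow, the program's bounds converge to the optimum over all measurable policies. A time-invariant version does the same for reach-avoid tasks without a deadline.

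## 1 Introduction

### 1.1 Motivations and Backgrounds

A controller for a safety-critical system must usually be designed with only an estimate of the disturbance distribution. Distributionally robust control accounts for this by letting an adversary perturb the estimate. Chen, Li, Li and Yin [1] developed this approach for safety and reach-avoid tasks under Wasserstein ambiguity. They gave two methods of solution.

- *Dynamic programming* yields optimal policies, but its implementation grids the state and disturbance spaces.
- *Control barrier certificates* avoid grids. They are found by sum-of-squares (SOS) programs, whose size at fixed degree is polynomial in the dimension.

The second method has a well-known obstacle. Its central inequality contains $B(f(x,\pi(x),w))$, where both the certificate $B$ and the controller $\pi$ are unknown. This expression is not even bilinear. Local search may miss solutions, and convex restrictions may be severe. Indeed, we show in Proposition 1 that every bound certified by the program of [1] also holds for one fixed constant input.

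We therefore ask whether a convex program can do what the nonconvex one does, without reintroducing an exponential dependence on the dimension.

### 1.2 Our Results and Contributions

We give a positive answer for the polynomial systems of Assumption 1. The unknown is a negative power $z=B^{-K}$ of the barrier, and the choice of an input is replaced by an integral over all inputs.

- First, we obtain a semidefinite program for both safety and reach-avoid tasks. It contains no controller variable, and a policy is read off from any solution (Theorem 1).
- Second, we prove that it matches, up to $\varepsilon$, every SOS-certified pair of a polynomial barrier and a polynomial controller (Theorem 2). Fix the input polytope, the accuracy, and the degree and height of the pair. The degree needed is then $O(T\log^2T)$ in every state and disturbance dimension.
- Third, the certified bounds converge to the optimal probability (Theorem 3). The same holds for time-invariant reach-avoid certificates over an unbounded horizon (Theorem 4). Distributionally robust reach-avoid certificates were left open in [1].
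- Finally, our program needs degree $\Omega(T)$ in the worst case. Under Gap-ETH, no sound method with the same guarantee runs in time $n^{o(T/\log T)}$ (Propositions 2 and 3).

### 1.3 Related Works

*Control Barrier Certificates:* SOS methods for stochastic control barriers appear in [2,3]. Mazouz, Laurenti and Lahijanian [4,5] propose joint and sequential SOS synthesis with time-varying certificates. Xue and Ong [6] prove converse theorems for verification, where no controller is sought. We know of no earlier convex program for nonlinear stochastic systems that provably matches the nonconvex problem at a degree independent of the state dimension.

*Convexification by a Change of Variables:* Our construction draws on three earlier ideas. Rantzer's density functions, typically negative powers of Lyapunov functions, make deterministic control-affine stabilization convex [7]. Wu et al. [8] obtain convex reach-avoid conditions for deterministic systems by averaging over the input. With noise present, such an average only evaluates the policy that draws inputs blindly. For finite robust Markov decision processes, Grand-Clément and Petrik [9] obtain a convex program from entropic smoothing and an exponential substitution. This is the closest precedent for Definition 2, and a related reduction for finite stochastic games is given in [10]. The new step here is to carry SOS proofs through the substitution with control on their degree.

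*Distributionally Robust Control Synthesis:* The dynamic game formulation of distributionally robust safety goes back to Yang [11]. We use the Wasserstein model of [1], together with its idea of treating the dual variables of [12] as polynomial unknowns.

### 1.4 Organizations

Sections 2 and 3 describe the model and the problem. Section 4 introduces the convex program, and Section 5 proves its guarantees. Section 6 gives the lower bounds, and Section 7 concludes. Two lemmas are proved in the appendices.

## 2 Preliminary

**Notations:** $|\cdot|$ is the Euclidean norm, $\mathbf 1_Y$ is the indicator of $Y$, and $\mathcal P(W)$ is the set of Borel probability measures on $W$. Measurable means Borel measurable.

### 2.1 Polynomial Stochastic Control Systems

Consider
$$x_{t+1}=f(x_t,u_t,w_t),\qquad x_t\in X=\mathbb R^n,\quad u_t\in U\subset\mathbb R^m,\quad w_t\in W\subset\mathbb R^\ell,$$
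with $x_0\in X_0$ and horizon $T$. The nominal distribution is $\nu=\sum_{i=1}^Mp_i\delta_{\hat w_i}\in\mathcal P(W)$. The ambiguity set $\mathbb D\subset\mathcal P(W)$ is the $p$-Wasserstein ball of radius $\theta\ge0$ around $\nu$. Write $c_i(w)$ for the $p$-th power of the distance from $w$ to $\hat w_i$.

A policy $\pi$ consists of measurable maps $\pi_t:X\to U$. An adversary strategy consists of measurable maps $X\times U\to\mathbb D$, which give the law of each $w_t$.

For continuous $h$ on a compact $W$, Wasserstein duality [12] states that
$$\sup_{\mu\in\mathbb D}\int h\,d\mu=\inf\Big\{\theta^p\lambda+\sum_ip_il_i:\ \lambda\ge0,\ \ l_i+\lambda c_i\ge h\text{ on }W\text{ for all }i\Big\}.\tag{1}$$
For $\theta=0$ this follows by letting $\lambda\to\infty$.

### 2.2 Distributionally Robust Formal Specifications

Polynomials $\mathbf s_S,\mathbf s_G$ define the safe set $S=\{\mathbf s_S>0\}$ and the target $G=\{x\in S:\mathbf s_G(x)>0\}$.

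The *safety* task requires $x_t\in S$ for all $t\le T$. In this case we put $\mathbf s_G=-1$, so that $G=\emptyset$. The *reach-avoid* task requires the state to enter $G$ by time $T$ without first leaving $S$.

Let $\mathsf F(\pi)$ be the supremum of the failure probability over all $x_0\in X_0$ and all adversary strategies, and let $\mathsf F^\star=\inf_\pi\mathsf F(\pi)$. A guarantee for $S$ and $G$ also holds for their closures. Our optimality statements concern the open sets.

Fix a ball $\Omega=\{|x|\le R\}$ containing $\{\mathbf s_S\ge0\}$, and put
$$A=\{x\in\Omega:\mathbf s_S\le0\},\qquad C=\{\mathbf s_S\ge0,\ \mathbf s_G\le0\},\qquad Z=C\times U\times W.$$

### 2.3 Sum-of-Squares Inequalities

Suppose a set $Y$ is described by polynomial inequalities $g_a\ge0$. We call the $g_a$ its *generators*. We write "$P\succeq P'$ on $Y$ in degree $D$" if
$$P-P'=\Sigma_0+\sum_a\Sigma_ag_a,$$
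where the $\Sigma_a$ are SOS and every term has degree at most $D$. For symmetric matrix polynomials, the $\Sigma_a$ are SOS matrices. A product of sets has the generators of all its factors.

**Assumption 1.**

1. $f$ and the $c_i$ are polynomials.
2. $U$ is a polytope with nonempty interior, scaled to lie in $\{|u|\le\frac12\}$. Its generators are its affine facet functions and $\frac14-|u|^2$.
3. $W$ and $X_0\subset S$ are nonempty and have finitely many generators. Those of $W$ include a ball constraint. The generator $R^2-|x|^2$ of $\Omega$ is included among those of $A$, $C$ and $X_0$.
4. For some $d_0$ bounding the degrees of all these data, $|f|^2\preceq R^2$ on $Z$ in degree $d_0$.

Assumption 1 is in force throughout, and $\rho$ denotes the uniform probability measure on $U$. Putinar's theorem [13] says that if every variable is subject to a ball generator, then $P>0$ on $Y$ implies $P\succeq0$ on $Y$ in some degree. Hence item 4 holds whenever $f(Z)$ lies in the interior of $\Omega$.

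We use three rules.

**(R1)** The relation $\succeq$ is preserved by sums, by multiplication with SOS polynomials, and by polynomial congruence of matrices. In fixed degree it is also preserved by averaging over a parameter, because a finite-dimensional convex set contains its barycenters.

**(R2)** Let $P\succeq0$ on $Y$ in degree $D$, and let $\Phi$ be a polynomial map of degree at most $D'$. Suppose that $g_a\circ\Phi\succeq0$ on $Y'$ in degree $D'$ for every generator $g_a$ of $Y$. Then $P\circ\Phi\succeq0$ on $Y'$ in degree $(D+1)D'$.

**(R3)** Let $F$ be a univariate polynomial, or symmetric matrix polynomial, that is positive semidefinite on $[a,b]$ with $a<b$. If $a\preceq P\preceq b$ on $Y$ in degree $D$, then $F(P)\succeq0$ on $Y$ in degree $(\deg F+1)D$.

Rule (R3) follows from the Markov–Lukács theorem and its matrix version [14]. They give $F(t)=(t-a)\Sigma_1(t)+(b-t)\Sigma_2(t)$ with SOS $\Sigma_1,\Sigma_2$ of degree at most $\deg F$.

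## 3 Problem Formulation

We first state the nonconvex problem. We allow several feedback modes, since optimal controllers may be discontinuous.

**Definition 1.** A *design* with $N$ modes, degree $d\ge d_0$, height $H\ge1$ and bound $\beta$ consists of polynomials in $x$ of degree at most $d$. These are barriers $B_0,\dots,B_T$ and, for $t<T$ and $j\le N$, vector-valued feedback laws $\pi_{tj}$ and scalars $\lambda_{tj},l_{tji},V_{tj},\omega_{tj}$. The following must hold in degree $d$.

- **(a)** $0\preceq B_t\preceq H$ on $\Omega$, $B_t\succeq1$ on $A$, and $B_0\preceq\beta$ on $X_0$. For reach-avoid, also $B_T\succeq1$ on $C$.
- **(b)** $g\circ\pi_{tj}\succeq0$ on $C$ for every generator $g$ of $U$.
- **(c)** $l_{tji}+\lambda_{tj}c_i(w)\succeq B_{t+1}(f(x,\pi_{tj}(x),w))$ on $C\times W$.
- **(d)** $\lambda_{tj}\succeq0$ and $\theta^p\lambda_{tj}+\sum_ip_il_{tji}\preceq V_{tj}\preceq H$ on $C$.
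- **(e)** $\omega_{tj}\succeq0$ on $C$, $\sum_j\omega_{tj}=1$, and $\sum_j\omega_{tj}V_{tj}=B_t$.

By (1), $V_{tj}$ bounds the worst-case expectation of $B_{t+1}$ under mode $j$. Using a mode with the least $V_{tj}(x)$ therefore gives failure probability at most $\beta$.

For $N=1$ we have $V_{t1}=B_t$, and this is the usual search for a polynomial barrier and controller. A time-invariant barrier $B$ with drift allowance $c$ corresponds to $B_t=B+(T-t)c$.

**Problem 1.** Find a convex program that yields a policy with $\mathsf F(\pi)\le\beta+\varepsilon$ whenever a design with parameters $(N,d,H,\beta)$ exists. Its degree should not depend on $n$ or $\ell$.

The SOS program of [1, Section 5.2] does not solve this problem. Using a device also found in [3], it treats $u$ as a free variable and requires, on $S\times U\times W$,
$$\tilde{\mathbf v}(f(x,u,w))+\lambda(x)c_i(w)-l_i(x)\ \ge\ \sum_{a=1}^m\big(u_a-\mathbf u_a(x)\big).\tag{2}$$
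Here $\tilde{\mathbf v}$ is the certificate and $\mathbf u(x)\in U$ is the controller.

**Proposition 1.** *Let $\bar u$ maximize $\sum_au_a$ over $U$. Every safety bound certified by the SOS program of [1] also holds for the constant policy $\bar u$.*

*Proof.* The soundness proof in [1, Theorem 4] uses the controller only through two facts: its values lie in $U$, and the left side of (2) is nonnegative at the applied input. At $u=\bar u$ the right side of (2) is nonnegative, so both facts hold for $\bar u$. ∎

## 4 Convex Synthesis using Reciprocal Certificates

### 4.1 Reciprocal Certificates

**Definition 2.** A *reciprocal certificate* of order $K\ge1$ consists of continuous nonnegative functions $z_0,\dots,z_T$ on $\Omega$ and $y_0,\dots,y_{T-1}$ on $C\times U$ such that:

1. $z_t\le1$ on $A$, and for reach-avoid also $z_T\le1$ on $C$;
2. $z_t(x)\le\int y_t(x,u)\,\rho(du)$ on $C$;
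3. on $C\times U$,
$$y_t(x,u)\le\inf_{\mu\in\mathbb D}\Big(\int z_{t+1}(f(x,u,w))^{-1/K}\mu(dw)\Big)^{-K}.\tag{3}$$

We use the conventions $0^{-1/K}=\infty$ and $\infty^{-K}=0$.

One should read $z_t^{-1/K}$ as a barrier, and $y_t^{-1/K}$ as a bound on its next expected value under input $u$. Condition 2 guarantees a good input without naming it. For large $K$ the best inputs dominate the integral, so little is lost by averaging.

The right side of (3) is an infimum of power means of negative order. It is therefore concave in $z_{t+1}$, and the certificates of a given order form a convex set.

### 4.2 Searching Reciprocal Certificates via SOS Programs

Let $K=2^k-1$ with $k\ge1$. We express (3) through (1) and the standard tower of $2\times2$ matrices for a geometric mean [15].

The unknowns are a number $\zeta$ and the following polynomials of degree at most $D$:

- $z_t$, in the variable $x$;
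- $y_t,\tilde\lambda_t,\tilde l_{ti}$, in the variables $(x,u)$;
- $s_t,r_{t,1},\dots,r_{t,k-1}$, in the variables $(x,u,w)$.

Put $r_{t,0}=z_{t+1}\circ f$ and $r_{t,k}=y_t$.

**Program $\mathsf P(k,D)$.** Maximize $\zeta$ subject to the following constraints in degree $D$:
$$z_t\text{ is SOS},\qquad z_t\preceq1\text{ on }A,\qquad z_0\succeq\zeta\text{ on }X_0,\tag{4}$$
$$z_t\preceq\int y_t\,d\rho\quad\text{on }C,\tag{5}$$
$$\begin{pmatrix}s_t&r_{t,b}\\ r_{t,b}&r_{t,b-1}\end{pmatrix}\succeq0\quad\text{on }Z,\qquad b=1,\dots,k,\tag{6}$$
$$\tilde l_{ti}+\tilde\lambda_tc_i\succeq s_t\quad\text{on }Z,\qquad i=1,\dots,M,\tag{7}$$
$$\tilde\lambda_t\succeq0,\qquad y_t\succeq\theta^p\tilde\lambda_t+\sum_ip_i\tilde l_{ti}\quad\text{on }C\times U.\tag{8}$$
Here $t\le T$ in (4) and $t<T$ elsewhere. For reach-avoid, add $z_T\preceq1$ on $C$.

Every expression is affine in the unknowns, so this is a semidefinite program. It has $O(T(k+M))$ SOS constraints, with Gram matrices of order at most $2(n+m+\ell+1)^{D/2}$.

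Let $\beta_{k,D}$ be the infimum of $\zeta^{-1/K}$ over feasible points with $\zeta>0$. Taking $\tilde\lambda_t=0$ and all other unknowns equal to $1$ shows that $\beta_{k,D}\le1$.

**Theorem 1.** *Every feasible point of $\mathsf P(k,D)$ with $\zeta>0$ gives a reciprocal certificate. There is a policy satisfying*
$$y_t(x,\pi_t(x))\ge z_t(x)\qquad\text{for all }x\in C,\ t<T,\tag{9}$$
*and every such policy has $\mathsf F(\pi)\le\zeta^{-1/K}$.*

*Proof.* Only (3) and the nonnegativity of $y_t$ need checking in Definition 2. Fix $(x,u)\in C\times U$. By (6), $s_t\ge0$. By (1), (7) and (8),
$$y_t\ge\sup_{\mu\in\mathbb D}\int s_t\,d\mu\ge0.$$
Constraint (6) also gives $r_{t,b-1}\ge0$ and $r_{t,b}^2\le s_tr_{t,b-1}$. Induction on $b$ yields
$$y_t^{K+1}\le s_t^K\,z_{t+1}(f(x,u,w))\qquad\text{for all }w\in W.$$
If $y_t>0$, then $s_t\ge y_t^{1+1/K}(z_{t+1}\circ f)^{-1/K}$, and integration gives (3). If $y_t=0$, then (3) is trivial.

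A measurable maximizer of $y_t(x,\cdot)$ over $U$ exists by [16, Proposition 7.33]. It satisfies (9) by (5).

Now fix a policy satisfying (9), an adversary strategy and $x_0\in X_0$. Let $\tau$ be the first time at which $x_t\notin S\setminus G$. The state lies in $C$ before time $\tau$, and in $\Omega$ at time $\tau$. Put $\hat B_t=\max(z_t,1)^{-1/K}$.

The process $\hat B_{t\wedge\tau}(x_{t\wedge\tau})$ is a supermartingale. Where $z_t(x)>1$ this follows from (3) and (9), and elsewhere from $\hat B_{t+1}\le1$. Its value at time $T$ equals $1$ whenever the task fails. Hence the failure probability is at most $\hat B_0(x_0)\le\zeta^{-1/K}$. ∎

**Remark 1.** Condition (9) defines a set of admissible inputs at each state. A secondary objective can be optimized over this set without weakening the guarantee.

## 5 Performance of the Convex Program

### 5.1 Matching the Nonconvex Program

We now solve Problem 1.

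**Theorem 2.** *For every input polytope $U$ and degree $d$ there are constants $\kappa_1,\kappa_2\ge2$ with the following property. Suppose that a system satisfying Assumption 1 has a design with $N$ modes, degree $d$, height $H$ and bound $\beta\in[0,1]$. Let $\varepsilon\in(0,1]$ and $\Lambda=\log(2NTH/\varepsilon)$. Let $k$ be the least integer with $K=2^k-1\ge\kappa_1T\Lambda/\varepsilon$. Then*
$$\beta_{k,D}\le\beta+\varepsilon\qquad\text{for all}\qquad D\ge\kappa_2\,\frac{TH^2\Lambda^2}{\varepsilon^3}.$$

In particular, for fixed $U,d,T,H,N,\varepsilon$, the program has size polynomial in $n$, $\ell$, $M$ and the number of generators.

The proof transforms the SOS identities of the design into SOS identities for $\mathsf P(k,D)$. Only functions of one real variable are approximated, which is why the dimension does not enter. Put
$$\sigma=\varepsilon/8,\qquad\delta=\varepsilon/(12T),\qquad\bar H=2H.$$
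Let $J$ be the least odd integer with $J\ge(\bar H/\sigma)\log(2/\delta)$. Our substitute for $1/t$ is
$$q(t)=\frac{1-(1-t/\bar H)^J}{t}=\frac J{\bar H}\int_0^1(1-\xi t/\bar H)^{J-1}d\xi,\qquad\text{and we set }\varphi=q^K.$$

Since $J-1$ is even, $q$ and $\varphi$ are nonnegative and convex on all of $\mathbb R$. Hence $q$, $\varphi$ and $\varphi''$ are SOS. On $[\sigma,\bar H]$,
$$e^{-\delta}\le tq(t)\le1,\qquad\frac1{2\bar H}\le q(t)\le\frac1\sigma,\qquad|q'(t)|\le\frac1{\sigma^2}.\tag{10}$$
The first bound follows from $(1-\sigma/\bar H)^J\le\delta/2$, and it implies the second. For the third, $q$ decreases and $tq(t)$ increases on this interval, so $0\le-q'\le q/t$.

A design certifies a single input in each mode, whereas (5) integrates over inputs. The next lemma spreads the certificate from that input to its neighbors.

**Lemma 1.** *There is $\kappa=\kappa(U,d)$ such that, for each odd $K$, there are a square polynomial $\chi(u,v)$ and a number $E\ge1$ with $\log E\le\kappa\log(K\bar H/\sigma)$ and*
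$$\int\chi(u,v)\,\rho(du)\succeq1/E\quad\text{on }U.\tag{11}$$
*Moreover, whenever $\sigma\preceq B\preceq\bar H$ on $\Omega$ in degree $d$,*
$$\varphi\big(B(f(x,u,w))\big)\succeq\chi(u,v)\,\varphi\big(B(f(x,v,w))\big)\quad\text{on }C\times U\times U\times W.\tag{12}$$
*The degrees of $\chi$ and of both relations are at most $\kappa K\big(J+(\bar H/\sigma)^2\log(K\bar H/\sigma)\big)$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.* Add $\sigma$ to all $B_t$, $l_{tji}$ and $V_{tj}$. Conditions (b)–(e) persist with $\bar H$ in place of $H$. Now $\sigma\preceq B_t\preceq\bar H$ on $\Omega$, and $B_0\preceq\bar\beta:=\beta+\varepsilon/4$ on $X_0$.

We have $K\delta\ge\kappa_1\Lambda/12$ and $\log(K\bar H/\sigma)\le\log(48\kappa_1)+3\Lambda$. For $\kappa_1$ large in terms of $\kappa$, it follows that
$$NE\le e^{K\delta}.\tag{13}$$
Define
$$\alpha_t=e^{-2K\delta(T-t)},\qquad z_t=\alpha_t\,\varphi(B_t).$$

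*Step 1: one mode.* Fix $t<T$ and a mode $j$, and drop these indices from $\pi,V,\lambda,l_i$. Write
$$P=B_{t+1}(f(x,\pi(x),w)),\qquad a=q(P),\qquad g=e^{-\delta}q(V),\qquad\chi=\chi(u,\pi(x)).$$
The polynomials $a,g,\chi$ are SOS. By (b), Assumption 1 and (R2), $\sigma\preceq P\preceq\bar H$ on $C\times W$. For $0\le b\le k$, put $n_b=2^{k-b}$ and define
$$r_b=\chi\,g^{2^k-n_b}a^{n_b-1},\qquad(s,\tilde\lambda,\tilde l_i)=e^\delta\chi\,g^{K+1}\,(P,\lambda,l_i).$$
Thus $r_0=\chi\varphi(P)$ and $r_k=\chi g^K$.

For $b\ge1$, let $\Theta_b=\operatorname{diag}(g^{n_b},a^{n_b-1})$. Direct multiplication gives
$$\begin{pmatrix}s&r_b\\ r_b&r_{b-1}\end{pmatrix}=\chi\,g^{2^k-2n_b}\;\Theta_b\begin{pmatrix}e^\delta P&1\\ 1&q(P)\end{pmatrix}\Theta_b.$$
The middle matrix is $\succeq0$ by (10) and (R3). By (R1), these polynomials satisfy the matrix relations in (6).

Multiplying (c) by the SOS polynomial $e^\delta\chi g^{K+1}$ gives (7). In the same way (d) gives $\tilde\lambda\succeq0$ and
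$$r_k-\theta^p\tilde\lambda-\sum_ip_i\tilde l_i\ \succeq\ \chi g^K\big(1-Vq(V)\big)=\chi g^K(1-V/\bar H)^J\ \succeq\ 0.$$
The last relation holds because $J-1$ is even and $V\preceq\bar H$. This is (8).

*Step 2: combining the modes.* Define $s_t$, $\tilde\lambda_t$, $\tilde l_{ti}$ and $r_{t,b}$ for $b\ge1$ by summing the polynomials of Step 1 over $j$ and multiplying by $\alpha_{t+1}/N$. The relations just proved are homogeneous, so they persist.

The only discrepancy is in the lower right entry of the first matrix in (6). It is now $\frac{\alpha_{t+1}}N\sum_j\chi_j\varphi(P_j)$, whereas the program prescribes $z_{t+1}\circ f$. Substituting $v=\pi_{tj}(x)$ in (12), which is allowed by (b) and (R2), gives
$$z_{t+1}\circ f\succeq\frac{\alpha_{t+1}}N\sum_j\chi_j\varphi(P_j)\quad\text{on }Z.$$
Increasing a diagonal entry preserves the matrix relation. Thus (6)–(8) hold.

*Step 3: the integral over inputs.* By (e),
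$$\sum_j\varphi(V_{tj})-\varphi(B_t)=\sum_j(1-\omega_{tj})\varphi(V_{tj})+\sum_j\omega_{tj}\big[\varphi(V_{tj})-\varphi(B_t)-\varphi'(B_t)(V_{tj}-B_t)\big].$$
Each bracket equals
$$(V_{tj}-B_t)^2\int_0^1(1-\xi)\,\varphi''\big(B_t+\xi(V_{tj}-B_t)\big)\,d\xi,$$
which is SOS. Also $1-\omega_{tj}=\sum_{j'\ne j}\omega_{tj'}\succeq0$. Hence $\sum_j\varphi(V_{tj})\succeq\varphi(B_t)$ on $C$.

Using (11) with $v=\pi_{tj}(x)$, and then (13), we obtain
$$\int y_t\,d\rho\ \succeq\ \frac{\alpha_{t+1}e^{-K\delta}}{NE}\sum_j\varphi(V_{tj})\ \succeq\ \alpha_{t+1}e^{-2K\delta}\varphi(B_t)=z_t\quad\text{on }C.$$
This is (5).

*Step 4: boundary conditions.* Each $z_t$ is SOS. Since $\varphi\le1$ on $[1,\bar H]$, rule (R3) gives $z_t\preceq1$ on $A$. For reach-avoid it also gives $z_T\preceq1$ on $C$.

On $[\sigma,\bar\beta]$ we have $\varphi\ge e^{-K\delta}\bar\beta^{-K}$. So $z_0\succeq\zeta:=\alpha_0e^{-K\delta}\bar\beta^{-K}$ on $X_0$, and
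$$\zeta^{-1/K}=e^{(2T+1)\delta}\bar\beta\le e^{\varepsilon/4}(\beta+\varepsilon/4)\le\beta+\varepsilon.$$

*Step 5: degrees.* Every polynomial substituted into $q$, $\varphi$ or $\chi$ has degree at most $d^3$. Each stage is built directly from the design, so degrees do not accumulate over time. Consequently, all degrees are within a factor depending on $d$ of the bound in Lemma 1. Since $K=O(T\Lambda/\varepsilon)$ and $J=O(H\Lambda/\varepsilon)$, that bound is $O(TH^2\Lambda^2/\varepsilon^3)$, with a constant depending only on $U$ and $d$. ∎

### 5.2 Convergence to the Optimal Probability

We next compare the program with arbitrary policies. For measurable $h:X\to[0,1]$, define
$$\mathbb Th(x,u)=\sup_{\mu\in\mathbb D}\int h(f(x,u,w))\,\mu(dw),\qquad\mathbb Bh=\max\Big\{\mathbf 1_{X\setminus S},\ \mathbf 1_{X\setminus G}\inf_{u\in U}\mathbb Th(\cdot,u)\Big\}.$$
Let $\mathbf b_T=\mathbf 1_{X\setminus S}$ for safety and $\mathbf b_T=\mathbf 1_{X\setminus G}$ for reach-avoid. Put $\mathbf b_t=\mathbb B\mathbf b_{t+1}$ and $\mathsf v_T=\sup_{X_0}\mathbf b_0$. This is the recursion of [1], written for failure probabilities.

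Let $\mathsf F_\infty$ and $\mathsf F^\star_\infty$ be the analogues of $\mathsf F$ and $\mathsf F^\star$ for reach-avoid without a deadline.

**Lemma 2.**

1. *$\mathsf F^\star\ge\mathsf v_T$.*
2. *For every $\eta>0$ there are continuous $h_t:X\to[0,1]$ with $h_T\ge\mathbf b_T$, $h_t\ge\mathbb Bh_{t+1}$ and $\max_{X_0}h_0\le\mathsf v_T+\eta$.*
3. *For reach-avoid, $\mathsf v_T$ is nonincreasing in $T$, and $\mathsf F^\star_\infty\ge\lim_T\mathsf v_T$.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *Under Assumption 1, $\inf_{k,D}\beta_{k,D}=\mathsf F^\star$ for both tasks. Hence every satisfaction threshold below $1-\mathsf F^\star$ is certified by some $\mathsf P(k,D)$.*

*Proof.* Theorem 1 and Lemma 2 give $\mathsf v_T\le\mathsf F^\star\le\beta_{k,D}\le1$. We may thus assume $\mathsf v_T<1$. By Theorem 2, it suffices to construct designs with bounds arbitrarily close to $\mathsf v_T$.

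We use the following selection fact. Suppose each $x\in C$ is assigned a nonempty convex subset of a finite-dimensional affine space, and the graph of this assignment is relatively open. Then it has a polynomial selection. Indeed, a partition of unity joins locally constant selections into a continuous one, which the Weierstrass theorem approximates.

Take $\eta$ and $h_t$ as in Lemma 2. Each $\mathbb Th_{t+1}$ is continuous, and $\min_u\mathbb Th_{t+1}(\cdot,u)\le h_t$ on $C$. Choose a finite net $u^1,\dots,u^N$ in $U$ so that
$$\min_j\mathbb Th_{t+1}(x,u^j)\le h_t(x)+\eta\qquad\text{for all }x\in C,\ t<T,$$
and set $\pi_{tj}=u^j$.

By (1) and the selection fact, there are polynomials $\lambda_{tj},l_{tji}$ such that, on $C\times W$,
$$\lambda_{tj}>0,\qquad l_{tji}+\lambda_{tj}c_i>h_{t+1}(f(x,u^j,w)),$$
$$V_{tj}:=\theta^p\lambda_{tj}+\sum_ip_il_{tji}<\mathbb Th_{t+1}(x,u^j)+\eta.$$
A second selection gives polynomials $\omega_{tj}$ that sum to $1$, are positive on $C$, and satisfy $\sum_j\omega_{tj}V_{tj}<h_t+2\eta$ there.

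Choose polynomials $B_t$ with $0<B_t-h_t-3\eta(T-t)<\eta$ on $\Omega$. Add $3\eta(T-t-1)+\eta$ to all $l_{tji}$ and $V_{tj}$. The inequality in (c) now holds strictly at every point, and $B_t-\sum_j\omega_{tj}V_{tj}>0$ on $C$. Add this last polynomial to every $V_{tj}$ to obtain the identity in (e).

Condition (b) is trivial. For large $H$ and $\beta=\mathsf v_T+(3T+2)\eta$, all remaining inequalities of Definition 1 hold strictly. By Putinar's theorem they hold as SOS relations in some degree $d$. Finally, let $\eta\to0$. ∎

### 5.3 Case of Unbounded Horizons

Define the time-invariant program $\mathsf P_\infty(k,D)$ by removing the time indices from (4)–(8), so that $r_0=z\circ f$. Omit the terminal constraint, and replace (5) by
$$2z\preceq1+\int y\,d\rho\quad\text{on }C.\tag{14}$$

**Theorem 4.** *Under Assumption 1, every feasible point of $\mathsf P_\infty(k,D)$ with $\zeta>0$ gives a stationary policy, maximizing $y(x,\cdot)$, with $\mathsf F_\infty(\pi)\le\zeta^{-1/K}$. The infimum of these bounds over all $k$, $D$ and feasible points is $\mathsf F^\star_\infty$.*

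*Proof.* Put $\hat B=\max(z,1)^{-1/K}$ and $\Delta=\hat B-\max(2z-1,1)^{-1/K}$. The function $\Delta$ is continuous and nonnegative, and it vanishes only where $\hat B=1$.

By (14), $y(x,\pi(x))\ge2z(x)-1$ on $C$. As in Theorem 1, $\hat B(x_{t\wedge\tau})$ is a supermartingale. Its expected decrease at each step before $\tau$ is now at least $\Delta(x_t)$. Thus $\sum_{t<\tau}\Delta(x_t)<\infty$ almost surely.

On $\{\tau=\infty\}$, compactness of $C$ then gives $\hat B(x_t)\to1$. If $x_\tau\notin S$, then $\hat B(x_\tau)=1$. So the limit of the supermartingale equals $1$ almost surely on the failure event. This proves the bound.

For convergence, take a feasible point of $\mathsf P(k,D)$ for reach-avoid with horizon $T$. Put $a_t=2^{t-T-1}$ and $z=\sum_{t=0}^Ta_tz_t$. Combine each other polynomial unknown over $t<T$ with weights $a_{t+1}$.

Constraints (6)–(8) persist, since the entry $z\circ f$ exceeds the combined entry by the SOS polynomial $a_0z_0\circ f$. Since $\sum_ta_t<1$, constraint (4) holds with $a_0\zeta$ in place of $\zeta$. Moreover,
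$$1+\int y\,d\rho-2z=(1-z_T)+\sum_{t<T}a_{t+1}\Big(\int y_t\,d\rho-z_t\Big)\succeq0\quad\text{on }C.$$
We have obtained a feasible point of $\mathsf P_\infty(k,Dd_0)$ with bound $2^{(T+1)/K}\zeta^{-1/K}$.

If $\mathsf F_\infty^\star=1$, the constant solution is already optimal. Otherwise $\mathsf v_T<1$ for large $T$. The proof of Theorem 3 then gives feasible points with $\zeta^{-1/K}\to\mathsf v_T$ and $K\ge T/\varepsilon\to\infty$. Now let $T\to\infty$ and apply Lemma 2. ∎

**Remark 2.** If $f$ does not depend on $w$, then (3) reads $y\le z\circ f$. Condition (14) then amounts to $2(z-1)\le\int(z-1)\circ f\,d\rho$, which is the deterministic condition of [8] with growth factor $2$.

## 6 Case Studies

Two analytic examples show that the factor $T$ in Theorem 2 is needed. Both have $U=[-\frac12,\frac12]$, $W=\{0\}$, and $X_0=\{0\}$ with generator $-|x|^2$.

### 6.1 A Scalar System

Consider safety for $f=2u$, with $\mathbf s_S=\frac14-x^2$ and $\Omega=[-1,1]$. Taking $B_t=4x^2$ and $\pi=\lambda=l_i=0$ gives a one-mode design of degree $2$, height $4$ and bound $0$, for every $T$.

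**Proposition 2.** *For this system, $1-\beta_{k,D}\le10^D2^{-T}$ for all $k$ and $D$.*

*Proof.* Let $m_t=\max_Cz_t$. By (3), $y_t(x,u)\le z_{t+1}(2u)$. Half of the inputs lead into $A$, so (5) gives $m_t-1\le(m_{t+1}-1)/2$.

The polynomial $z_T$ takes values in $[0,1]$ on $[\frac12,1]$. The affine map sending this interval to $[-1,1]$ sends $C$ to $[-5,-1]$. By the extremal property of Chebyshev polynomials, $m_T\le10^D$. Hence $\zeta-1\le10^D2^{-T}$. Finally, $1-\zeta^{-1/K}\le\zeta-1$ for $\zeta\ge1$. ∎

Thus degree $T/4$ certifies a safety probability of at most $0.9^T$, while degree $O(T\log^2T)$ certifies $0.99$. The program of [1] certifies no positive probability at any degree, because $\bar u=\frac12$ is unsafe.

### 6.2 A Shift Register

We use the Gap Exponential Time Hypothesis (Gap-ETH) [17,18] in its bounded-occurrence form. It concerns 3-CNF formulas in $n_0$ variables, each occurring at least once and at most a fixed number of times. It asserts that, for some $c,\gamma_0>0$, no $O(2^{cn_0})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

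**Proposition 3.** *Assume Gap-ETH. There are constants $c'>0$ and $H$, and a family of linear reach-avoid instances with $n=T$ and generators of degree at most $2$, for which no $O(2^{c'T})$-time algorithm distinguishes these two cases:*

- *there is a one-mode design of degree $2$, height $H$ and bound $0$;*
- *$\mathsf F^\star=1$.*

*Proof.* Write each clause as the equation "the sum of its three literals equals $1$ plus two new bits", and pass to $\pm1$ variables. This gives an integer system $\mathbf Ma=\mathbf m$ in $n=O(n_0)$ unknowns, with operator norm $\|\mathbf M\|=O(1)$. Either it has a solution in $\{\pm1\}^n$, or $|\mathbf Ma-\mathbf m|^2\ge\gamma_1n$ on all of $\{\pm1\}^n$, where $\gamma_1>0$ is a constant.

Fix a constant $\gamma>0$ with $(1+\|\mathbf M\|)^2\gamma\le\gamma_1$. Put $T=n$, $R^2=6n$ and
$$f=(2u,x_1,\dots,x_{n-1}),\qquad\mathbf s_S=4n-|x|^2,\qquad\mathbf s_G=\gamma n-(n-|x|^2)-|\mathbf Mx-\mathbf m|^2.$$
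Assumption 1 holds with $d_0=2$.

Suppose $a$ is a solution. Let $a^0=0,a^1,\dots,a^n=a$ be the trajectory that loads $a$ into the register. Use its inputs as constant feedback laws, and set
$$B_t=l_{ti}=V_t=\kappa|x-a^t|^2/n,\qquad\lambda_t=0,$$
with a constant $\kappa\ge1$. The difference $B_t-B_{t+1}(f(x,\pi_t))$ is a square. Also $|x-a^t|^2\preceq14n$ on $\Omega$, and $|x-a^t|^2\succeq|x|^2/2-n\succeq n$ on $A$.

With $\xi=x-a$, completing squares gives
$$\mathbf s_G=\gamma n+2a\cdot\xi+|\xi|^2-|\mathbf M\xi|^2\ \succeq\ \gamma n/2-(2/\gamma+\|\mathbf M\|^2)|\xi|^2.$$
So $B_T\succeq1$ on $C$ for a large constant $\kappa$. This is a design of degree $2$, height $14\kappa$ and bound $0$.

In the other case, note that all reachable states lie in $[-1,1]^n$. Suppose such a state had $\mathbf s_G(x)>0$, and let $a\in\{\pm1\}^n$ be a nearest sign vector. Then $|x-a|^2\le n-|x|^2<\gamma n$ and $|\mathbf Mx-\mathbf m|^2<\gamma n$. Hence $|\mathbf Ma-\mathbf m|^2<\gamma_1n$, a contradiction. So $\mathsf F^\star=1$. ∎

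A sound method that matches designs within $\varepsilon=\frac12$ distinguishes the two cases. If its running time is $n^{O(D)}$, then $D=o(T/\log T)$ would contradict Gap-ETH.

## 7 Conclusion

For polynomial systems satisfying Assumption 1, the joint synthesis of distributionally robust barrier certificates and controllers can be made convex with arbitrarily small loss. For a fixed input polytope, design degree, height and accuracy, the degree required is nearly linear in the horizon and independent of the state and disturbance dimensions. The certified bounds also converge to the optimal safety and reach-avoid probabilities.

These results concern the size of the programs, and we have not tested their numerical behavior. The constructed certificates have a dynamic range exponential in $K$, so large orders will require high precision. We also make no claim that the dependence on $H$ and $\varepsilon$ is optimal.

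## Appendix A. Proof of Lemma 1

Constants $\kappa',\kappa''$ depend only on $U$ and $d$. Unless stated otherwise, relations hold on $C\times U\times U\times W$. Write $P(u)=B(f(x,u,w))$ and $a(u)=q(P(u))$. By (R2), $\sigma\preceq P(u)\preceq\bar H$. The same holds with $u$ replaced by $v$ or by a fixed point of $U$.

*Step 1: a Lipschitz bound.* The degree of $P$ in $u$ is at most $d^2$. Choose interpolation nodes $u^1,\dots,u^r\in U$ for polynomials of that degree, with Lagrange basis $\mathsf L_1,\dots,\mathsf L_r$. The Cauchy–Schwarz inequality has an SOS proof, and $P(u^i)^2\preceq\bar H^2$ by (R3). Therefore
$$(P(u)-P(v))^2\preceq r\bar H^2\sum_i(\mathsf L_i(u)-\mathsf L_i(v))^2.$$
Write $\mathsf L_i(u)-\mathsf L_i(v)=(u-v)\cdot\mathsf G_i(u,v)$ with polynomial vectors $\mathsf G_i$. By Putinar's theorem, $\sum_i|\mathsf G_i|^2\preceq\kappa'$ on $U\times U$, in a degree depending only on $U$ and $d$. Applying Cauchy–Schwarz again gives
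$$(P(u)-P(v))^2\preceq\kappa''\bar H^2|u-v|^2,\qquad\kappa''\ge1.$$

Next, $\Delta:=a(v)-a(u)$ equals $(P(v)-P(u))\int_0^1q'(P_\xi)\,d\xi$, where $P_\xi=(1-\xi)P(u)+\xi P(v)$. By (10), (R1) and (R3),
$$\Big(\int_0^1q'(P_\xi)\,d\xi\Big)^2\preceq\int_0^1q'(P_\xi)^2\,d\xi\preceq\sigma^{-4},\qquad1\preceq4\bar H^2a(u)^2.$$
With $L=2\sqrt{\kappa''}(\bar H/\sigma)^2$, we conclude in degree $O(J)$ that
$$\Delta^2\preceq L^2|u-v|^2a(u)^2.\tag{15}$$

*Step 2: taking powers.* If $P_1\preceq P_2$ and both are SOS, then $P_1^i\preceq P_2^i$, by factoring the difference. We apply this to (15). Since $K-1$ is even, the binomial theorem gives
$$a(v)^{K-1}\preceq(a(u)+\Delta)^{K-1}+(a(u)-\Delta)^{K-1}\preceq a(u)^{K-1}\,\Psi(|u-v|^2).$$
Here the polynomial $\Psi$, which has nonnegative coefficients, is defined by
$$\Psi(t^2)=(1+Lt)^{K-1}+(1-Lt)^{K-1},\qquad\text{so that }\Psi(t^2)\le2e^{KL|t|}.$$
Using $a(v)\preceq1/\sigma$ and $1\preceq2\bar Ha(u)$, we obtain in degree $O(KJ)$
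$$a(v)^K\preceq(2\bar H/\sigma)\,\Psi(|u-v|^2)\,a(u)^K.\tag{16}$$

*Step 3: a rapidly decreasing polynomial.* Put $L'=KL$. We need an even polynomial $\psi$ with
$$\psi(0)=1,\qquad|\psi(t)|\le\min\{1,e^{1-L'|t|}\}\text{ on }[-1,1],\qquad\deg\psi\le16L'(1+\log_2L').$$
Such polynomials are classical [19], and we include a construction.

For odd $j$, the function $\psi_j(t)=\sin(j\arcsin t)/(jt)$ is an even polynomial of degree $j-1$. It satisfies $\psi_j(0)=1$ and $|\psi_j(t)|\le\min\{1,1/(j|t|)\}$ on $[-1,1]$. Set
$$\psi=\prod_{i=0}^{\lfloor\log_2L'\rfloor}\big(\psi_{2^{i+3}+1}\big)^{\lceil L'2^{-i}\rceil}.$$
Each factor has degree at most $16L'$. If $2^{-i-1}<|t|\le2^{-i}$, the $i$-th factor has modulus at most $4^{-L'2^{-i}}\le e^{-L'|t|}$. All remaining $t$ satisfy $|t|<1/L'$, where $|\psi|\le1$ suffices.

Now define
$$\chi(u,v)=\frac{\sigma}{12\bar H}\,\psi(|u-v|)^2.$$
This is the square of a polynomial, because $\psi$ is even. The identity
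$$1-|u-v|^2=2(\tfrac14-|u|^2)+2(\tfrac14-|v|^2)+|u+v|^2$$
shows that $0\preceq|u-v|^2\preceq1$. The product $(2\bar H/\sigma)\Psi\chi$ is a polynomial in $|u-v|^2$, and it is at most $4e/12<1$ on $[0,1]$. By (R3) it is $\preceq1$. Multiplying (16) by $\chi$, and using that $a(u)^K$ is SOS, proves (12).

*Step 4: the mass of $\chi$.* Let $\tau=1/(2(\deg\psi)^2)$. Markov's inequality gives $|\psi'|\le(\deg\psi)^2$ on $[-1,1]$, so $\psi\ge\frac12$ on $[-\tau,\tau]$.

Let $U_j$ be the facets of $U$. Let $h_j(v)$ be the affine function that equals the distance from $v\in U$ to the hyperplane of $U_j$. Decomposing $U$ into cones with apex $v$ gives, for any polynomial $F$,
$$\int_UF(u)\,du-\tau^m\int_UF(v+\tau(u-v))\,du=\sum_jh_j(v)\int_\tau^1t^{m-1}\int_{U_j}F(v+t(u'-v))\,du'\,dt.$$
Here $du'$ is surface measure, or counting measure if $m=1$.

Take $F=\chi(\cdot,v)$. Both sides are polynomials in $v$ that agree on $U$, so they agree identically. Each $h_j$ is a positive multiple of a generator, and its coefficient is SOS in $v$. Therefore, on $U$,
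$$\int\chi(u,v)\,\rho(du)\succeq\frac{\sigma\tau^m}{12\bar H}\int\psi(\tau|u-v|)^2\rho(du)\succeq\frac{\sigma\tau^m}{48\bar H}=:\frac1E.$$
The last relation applies (R3) to $|u-v|^2$ for each fixed $u\in U$, and then averages. This proves (11).

All degrees are $O(KJ+\deg\psi)$, and $\deg\psi=O\big(K(\bar H/\sigma)^2\log(K\bar H/\sigma)\big)$. The stated bounds on the degrees and on $\log E$ follow. ∎

## Appendix B. Proof of Lemma 2

We use a standard compactness fact: if upper semicontinuous (u.s.c.) functions on a compact metric space decrease pointwise, their maxima decrease to the maximum of the limit.

For u.s.c. $h:X\to[0,1]$, put
$$h^{[L]}(x)=\sup_{x'}\{h(x')-L|x-x'|\}.$$
These functions are continuous, take values in $[0,1]$, and decrease to $h$ as $L\to\infty$. Hence $(x,u,\mu)\mapsto\int h(f(x,u,w))\,d\mu$ is u.s.c., being a decreasing limit of continuous functions.

The set $\mathbb D$ is weakly compact. By [16, Proposition 7.33], $\mathbb Th$ is therefore u.s.c., and its supremum is attained by a measurable choice of $\mu$. Since $S$ and $G$ are open, $\mathbb Bh$ is u.s.c. By the compactness fact, $\mathbb B$ commutes with decreasing limits of u.s.c. functions.

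*Part 1.* Let the adversary attain $\mathbb T\mathbf b_{t+1}$ at time $t$, and let $\tau$ be the exit time from $S\setminus G$. Under any policy, $\mathbf b_{t\wedge\tau}(x_{t\wedge\tau})$ is a submartingale. Its final value is the indicator of failure, so the failure probability is at least $\mathbf b_0(x_0)$.

*Part 2.* Put $h_T^L=\mathbf b_T^{[L]}$ and $h_t^L=(\mathbb Bh_{t+1}^L)^{[L]}$. These functions decrease in $L$. For every fixed $L_0$,
$$\mathbf b_t\le\lim_{L\to\infty}h_t^L\le\mathbb Bh_{t+1}^{L_0}.$$
Letting $L_0\to\infty$ and using backward induction gives $h_t^L\downarrow\mathbf b_t$. The compactness fact on $X_0$ shows that a large $L$ has the required properties.

*Part 3.* The operator $\mathbb B$ is monotone and $\mathbb B\mathbf 1_{X\setminus G}\le\mathbf 1_{X\setminus G}$. Its iterates on $\mathbf 1_{X\setminus G}$ therefore decrease to a u.s.c. function $\mathbf b_\infty=\mathbb B\mathbf b_\infty$, and $\max_{X_0}\mathbf b_\infty=\lim_T\mathsf v_T$.

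Let the adversary always attain $\mathbb T\mathbf b_\infty$. Under any policy,
$$\mathbf b_\infty(x_0)\le\mathbb E\,\mathbf b_\infty(x_{t\wedge\tau})\le\Pr(x_{t\wedge\tau}\notin G).$$
As $t\to\infty$, the right side decreases to the failure probability. ∎
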